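\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title[The Bakry-\'Emery criterion for the Sinkhorn flow]{A short proof of the Bakry-\'Emery criterion\\ for the Sinkhorn flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Sinkhorn algorithm for entropic optimal transport has a continuous-time limit in which one marginal is held fixed while the other relaxes to its target.
Srinivasan and Slotine identified this relaxation as a gradient flow of entropy, and gave a Bakry-\'Emery-type criterion for it to satisfy a logarithmic Sobolev inequality.
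Their proof differentiates a time-dependent carr\'e du champ and recombines the resulting cubic terms.
Here we replace that calculation by one application of the product rule, carried out modulo functions of the constrained variable.
The same step proves their contraction theorem in the Fisher-Rao metric, and shows that the two results come from a single identity.
We also justify the differentiations behind the criterion, assuming only that the initial log-density ratio is square integrable.
\end{abstract}

\maketitle

\section{Introduction}

How does a cloud of independent Brownian particles most probably travel between two observed distributions $\mu$ and $\nu$?
This question of Schr\"odinger reduces to entropy-regularized optimal transport \cite{leonard}, which is solved in practice by the Sinkhorn algorithm \cite{cuturi}.
The algorithm is a mirror descent of the relative entropy of one marginal \cite{leger,akl}.
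Letting the step size vanish gives the \textit{Sinkhorn flow} of Karimi, Hsieh and Krause \cite{khk}, a curve of couplings $\pi_t(x,y)$ whose first marginal stays equal to $\mu$ and whose second marginal $\rho_t$ approaches $\nu$.

Srinivasan and Slotine \cite{ss} developed an analogy between this flow and a diffusion process.
They prove a criterion for contraction in the Fisher-Rao metric (Theorem 1 there) and a de Bruijn identity (Theorem 2), which leads to a gradient structure for $\rho_t$.
The analogy culminates in their Theorem 3: a $\Gamma$-$\Gamma_2$ inequality in the style of Bakry and \'Emery \cite{be,bgl}, together with a sign condition on a third moment, implies a logarithmic Sobolev inequality (LSI) along the flow.
Their proof, which is the only one we know, has to contend with a generator that depends on time.
It differentiates two conditional expectation operators, then the generator, then the carr\'e du champ, and the third moment appears after a series of cancellations.
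The contraction theorem is proved by a separate calculation.

In this work, we show that none of these operator derivatives is needed.
Let $u=\log(\rho/\nu)$ and $v=u-\E_\pi[u|x]$.
The flow is $\partial_t\pi=-v\pi$, and its Fisher information is $\E_\pi[v^2]$.
Because $v$ is orthogonal to all functions of $x$, the centering term may be ignored when we differentiate:
\begin{equation}
\label{eq:intro}
\frac{d}{dt}\E_\pi[v^2]=-\E_\pi[v^3]+2\,\E_\pi[v\,\partial_tu]
=-\E_\pi[v^3]-2\,\E_\pi\big[\E_\pi[v|y]^2\big].
\end{equation}
The two terms on the right are precisely those controlled by the two hypotheses of the criterion.
Moreover, the same calculation applies to every solution of the linearized flow, and so it proves the contraction theorem too.

The three theorems below are those of \cite{ss}, with the same numbering, and the formula \eqref{eq:intro} is also obtained there.
Our contribution is the derivation.
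That the velocity of an autonomous system solves its linearized equation is the principle of Krasovskii's method in contraction analysis \cite{ls}; see \cite{cfm} for a recent passage from contraction to Fisher information bounds for the heat flow.
Estimating a distance through the action of a transported path is likewise standard \cite{ls,ow}, and the step from decay of Fisher information to an LSI is due to Bakry and \'Emery.

The results are arranged in four parts.
The first contains the basic identity and the contraction theorem, the second the gradient structure, and the third our main goal, the LSI criterion.
The fourth supplies two facts that the original argument needs as well: differentiation under the integral sign, which is done formally in \cite{ss}, and convergence of the entropy to zero, which is quoted there from \cite{khk}.
Beyond elementary integration theory, no outside result is used.

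\section{Background}

\subsection{Entropic optimal transport and the Sinkhorn flow}

Let $\mu,\nu$ be a.e.\ positive probability densities on $X=Y=\R^d$.
Write $\pi^X,\pi^Y$ for the marginals of a density $\pi$ on $X\times Y$, and $H(\cdot|\cdot)$ for relative entropy.
For a cost $c\ge0$ and $\varepsilon>0$, entropic optimal transport minimizes $\E_\pi[c]+\varepsilon H(\pi|\mu\otimes\nu)$ subject to $\pi^X=\mu$ and $\pi^Y=\nu$.

Let $\Pi(\mu,\cdot)$ be the set of a.e.\ positive densities with $\pi^X=\mu$.
The Sinkhorn flow from $\pi_0\in\Pi(\mu,\cdot)$ is
\begin{equation}
\label{eq:mirror}
\pi_t(x,y)=\frac{\pi_0(x,y)\,e^{h_t(y)}}{Z_t(x)},\qquad
\partial_th_t=-\log\frac{\pi_t^Y}{\nu},\qquad h_0=0,
\end{equation}
where $Z_t$ is determined by $\pi_t^X=\mu$.
The usual $\pi_0$ is $e^{-c/\varepsilon}\mu\otimes\nu$, normalized in the same way, but we allow any initial condition.

\subsection{Notation}

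The symbols $\E$, $\langle\cdot,\cdot\rangle$ and $\norm{\cdot}$ denote the expectation, inner product and norm of $L^2(\pi)$, where $\pi$ is the current coupling.
Functions of $x$ or of $y$ are regarded as functions on $X\times Y$.
We write
\[
f\equiv g\quad\text{if $f-g$ does not depend on $y$.}
\]
Unless a norm is named, the derivative of a family of functions in a parameter is the limit of its difference quotients locally in measure.
This covers pointwise, $L^1$ and $L^2$ derivatives.
By passing to a.e.\ convergent subsequences, one sees that it obeys the product and chain rules and respects $\equiv$.

\subsection{Definitions}

\begin{definition}[Conditional expectations]
Set $Pf=\E[f|y]$ and $Qf=\E[f|x]$.
These are orthogonal projections of $L^2(\pi)$ and contractions of every $L^p(\pi)$.
For any function $a(x)$, integrable or not,
\begin{equation}
\label{eq:orth}
Q\xi=0\quad\Longrightarrow\quad\int_Ya(x)\,\xi(x,y)\,\pi(x,y)\,dy=0\quad\text{for a.e. }x.
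\end{equation}
\end{definition}

\begin{definition}[Entropy and Fisher information]
For $\pi\in\Pi(\mu,\cdot)$, let
\[
\rho=\pi^Y,\qquad u=\log\frac{\rho}{\nu},\qquad v=u-Qu.
\]
Along the flow, $H_t=H(\rho_t|\nu)=\E[u]$ is the entropy and $I_t=\norm{v}^2$ is the Fisher information.
\end{definition}

\begin{definition}[Score]
If a path $\pi_s$ in $\Pi(\mu,\cdot)$ is differentiable in $L^1$, its \textit{score} is $\xi=\partial_s\log\pi$.
Integrating $\partial_s\pi=\xi\pi$ in $y$ and in $x$ gives, respectively,
\begin{equation}
\label{eq:score}
Q\xi=0,\qquad\partial_su=P\xi.
\end{equation}
\end{definition}

By \eqref{eq:mirror}, the score of the flow satisfies $\partial_t\log\pi\equiv-u$.
Hence \eqref{eq:score} gives
\begin{equation}
\label{eq:flow}
\partial_t\pi=-v\pi,\qquad\partial_tu=-Pv.
\end{equation}
We use the flow only in this form.

\subsection{Assumptions}

As in \cite{ss}, a solution is taken as given and belongs to $C^1([0,\infty),L^1)$.
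In statements about entropy we suppose that $u_0\in L^2(\rho_0)$.
This is presupposed at all times in \cite{ss}, where $Q$ and the Dirichlet form are defined on $L^2$ and applied to $u_t$.

\section{Results}

\subsection{The energy identity and contraction}

The following quadratic form governs both contraction and the LSI:
\begin{equation}
\label{eq:B}
B_\pi(\xi)=\langle\xi,(2P+v)\xi\rangle=2\norm{P\xi}^2+\E[v\xi^2].
\end{equation}

\begin{lemma}[Energy identity]
\label{lem:energy}
Along the flow, let $\xi_t\in L^2(\pi_t)$.
Consider a time at which
\begin{equation}
\label{eq:linear}
Q\xi=0,\qquad\partial_t\xi\equiv-P\xi.
\end{equation}
If $\pi\xi^2$ is differentiable in $L^1$ and $\E[v\xi^2]$ is defined at that time, then
\[
\frac{d}{dt}\norm{\xi}^2=-B_\pi(\xi).
\]
\end{lemma}
\begin{proof}
Write $\partial_t\xi=-P\xi+a(x)$.
By \eqref{eq:flow} and the product rule,
\[
\partial_t(\pi\xi^2)=\pi\,\big(-v\xi^2-2\xi P\xi+2a\xi\big).
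\]
Integrate in $y$, which removes the last term by \eqref{eq:orth}, and then in $x$.
\end{proof}

\begin{definition}[Restricted Fisher-Rao distance]
A path $(\gamma_s)_{s\in[0,1]}$ in $E\subseteq\Pi(\mu,\cdot)$ is called $C^1$ if $\sqrt{\gamma}\in C^1([0,1],L^2)$.
Let $d_E^2(\pi,\pi')$ be the infimum of the action
\[
\int_0^1\norm{\partial_s\log\gamma_s}_{L^2(\gamma_s)}^2\,ds
\]
over $C^1$ paths in $E$ from $\pi$ to $\pi'$.
Let $T_\pi^*E\subseteq\ker Q$ be the set of scores at $\pi$ of $C^1$ paths in $E$.
\end{definition}

\begin{theorem}[Fisher-Rao contraction]
\label{thm:contraction}
Let $E\subseteq\Pi(\mu,\cdot)$ be connected by $C^1$ paths.
Suppose that the flow carries each such path to a family $\pi_{s,t}$ in $E$ for which $(s,t)\mapsto\sqrt{\pi_{s,t}}\in L^2$ is $C^1$ and has commuting mixed partial derivatives.
If $\lambda\in\R$ and
\begin{equation}
\label{eq:coercive}
B_\pi(\xi)\ge\lambda\norm{\xi}^2\qquad\text{for all }\pi\in E,\ \xi\in T_\pi^*E,
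\end{equation}
then any two solutions in $E$ satisfy $d_E^2(\pi_t,\pi_t')\le e^{-\lambda t}d_E^2(\pi_0,\pi_0')$.
\end{theorem}
\begin{proof}
Transport a path from $\pi_0$ to $\pi_0'$ by the flow, and let $\xi=\partial_s\log\pi_{s,t}$.
By \eqref{eq:score}, we have $Q\xi=0$ and
\[
\partial_t\xi=\partial_s\partial_t\log\pi\equiv-\partial_su=-P\xi.
\]
Also $\pi\xi^2=4(\partial_s\sqrt\pi)^2$ is $t$-differentiable in $L^1$.
Lemma \ref{lem:energy} and \eqref{eq:coercive} now show that $e^{\lambda t}\norm{\xi}^2$ is nonincreasing in $t$.
Integrate in $s$ and take the infimum over initial paths.
\end{proof}

\subsection{Entropy dissipation and the gradient structure}

The next lemma collects the analytic facts behind the remaining calculations.
Its proof uses none of the theorems and is given in \S\ref{sec:integrability}.

\begin{lemma}[Integrability and relaxation]
\label{lem:analytic}
If $u_0\in L^2(\rho_0)$, then:
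\begin{enumerate}
\item[(i)] $\norm{u_T}^2+\int_0^T\E|v|^3\,dt\le2\norm{u_0}^2+8$ for every $T\ge0$.
\item[(ii)] The functions $\pi,u,v$ are locally absolutely continuous in $t$ at a.e.\ point, and $\partial_t(\pi u)$ and $\partial_t(\pi v^2)$ are integrable on every $[0,T]\times X\times Y$.
In particular, $\pi u$ and $\pi v^2$ are differentiable in $L^1$ for a.e.\ $t$, and $H_t,I_t$ are locally absolutely continuous.
\item[(iii)] $\liminf_{t\to\infty}H_t=0$.
\end{enumerate}
\end{lemma}

For a function $f$ of $y$, put $Lf=f-PQf=P(f-Qf)$.
Then $\E[Lf]=0$ for $f\in L^1(\rho)$, and for $f,g\in L^2(\rho)$,
\begin{equation}
\label{eq:L}
\langle f,Lg\rangle=\langle f,g-Qg\rangle=\langle f-Qf,g-Qg\rangle.
\end{equation}
Thus $L$ is symmetric and nonnegative on $L^2(\rho)$, so $\rho L$ is formally the inverse of a Riemannian metric.
Note that $Lu=Pv$, and that $u$ is the first variation of $H(\rho|\nu)$ up to a constant.

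\begin{theorem}[Gradient flow and de Bruijn identity]
\label{thm:debruijn}
Let $u_0\in L^2(\rho_0)$. For every $t\ge0$,
\[
\partial_t\rho=-\rho Lu,\qquad\frac{d}{dt}H_t=-I_t.
\]
\end{theorem}
\begin{proof}
The first equation restates $\partial_tu=-Pv$.
For the second, integrate $\partial_t(\pi u)=-\pi(uv+Pv)$, using $\E[uv]=\norm{v}^2$ and $\E[Pv]=0$.
This gives $H_T=H_0-\int_0^TI_t\,dt$, and $I_t$ is continuous.
\end{proof}

\subsection{The curvature criterion}

\begin{definition}[Carr\'e du champ operators]
For $f,g\in L^2(\rho)$, define the following elements of $L^1(\rho)$:
\begin{gather*}
\Gamma(f,g)=\tfrac12\big(fLg+gLf-L(fg)\big),\qquad\Gamma(f)=\Gamma(f,f),\\
\Gamma_2(f)=\Gamma(f,Lf)-\tfrac12L\Gamma(f).
\end{gather*}
\end{definition}

\begin{theorem}[Bakry-\'Emery criterion for the Sinkhorn flow]
\label{thm:lsi}
Let $u_0\in L^2(\rho_0)$ and $\lambda>0$.
Suppose that for a.e.\ $t$,
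\begin{equation}
\label{eq:curvature}
\Gamma_2(u)\ge\lambda\Gamma(u)\quad\text{and}\quad\E[v^3]\ge0,
\end{equation}
or, more generally, that for a.e.\ $t$,
\begin{equation}
\label{eq:weak}
B_\pi(v)\ge2\lambda\norm{v}^2.
\end{equation}
Then the LSI $H_t\le I_t/(2\lambda)$ holds for every $t\ge0$, and $H_t\le e^{-2\lambda t}H_0$.
\end{theorem}
\begin{proof}
Since $L$ is symmetric and $\E[Lf]=0$, we have $\E[\Gamma(f,g)]=\langle Lf,g\rangle$.
Hence $\E[\Gamma(u)]=\norm{v}^2$ and $\E[\Gamma_2(u)]=\norm{Lu}^2=\norm{Pv}^2$, so \eqref{eq:curvature} implies \eqref{eq:weak}.

The function $v$ solves \eqref{eq:linear}, because $Qv=0$ and $\partial_tv\equiv\partial_tu=-Pv$.
By Lemmas \ref{lem:energy} and \ref{lem:analytic}, for a.e.\ $t$,
\[
\frac{d}{dt}I_t=-B_\pi(v)\le-2\lambda I_t=2\lambda\frac{d}{dt}H_t.
\]
Therefore $H_t-I_t/(2\lambda)$ is nondecreasing, and so it is at most $\liminf_{T\to\infty}H_T=0$.
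This is the LSI.
It gives $\frac{d}{dt}H_t\le-2\lambda H_t$, whence the exponential decay.
\end{proof}

\begin{remark}
The proof explains the two hypotheses in \eqref{eq:curvature}.
When $I_t=\iint v^2\pi$ is differentiated, the $\Gamma_2$ term comes from the factor $v^2$ and the third moment comes from the factor $\pi$.
Their sum is the contraction form \eqref{eq:B}, evaluated in the direction of motion.
\end{remark}

\begin{corollary}[The contraction hypothesis implies an LSI]
\label{cor:link}
Under the hypotheses of Theorem \ref{thm:contraction} with $\lambda>0$, every solution in $E$ with $u_0\in L^2(\rho_0)$ satisfies $H_t\le I_t/\lambda$ and $H_t\le e^{-\lambda t}H_0$.
\end{corollary}
\begin{proof}
The solution is itself a $C^1$ path in $E$, with score $-v$.
So \eqref{eq:coercive} gives \eqref{eq:weak} with $\lambda/2$ in place of $\lambda$.
\end{proof}

\subsection{Integrability along the flow}
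\label{sec:integrability}

Part (i) of Lemma \ref{lem:analytic} is a version of the classical $H$-theorem for convex functions of a density ratio \cite{morimoto}.
Part (iii) adapts the comparison with an optimal coupling that underlies the $O(1/t)$ rates of \cite{leger,khk}.
We compare with $\mu\otimes\nu$ instead, so no optimizer is needed.

\begin{proof}[Proof of Lemma \ref{lem:analytic}]
Use the version $\pi_T=\pi_0+\int_0^T\partial_t\pi\,dt$, which is locally absolutely continuous in time at a.e.\ point.
It never reaches zero, because its rate of decrease satisfies $v\le e^u+Q(u_-)$, and this bound has $\mu\otimes\nu$-integral at most $1+1/e$, so is locally integrable in $t$ at a.e.\ point.
Thus $\log\pi$ and, by Fubini's theorem, $\rho$ and $u$ are also locally absolutely continuous in time.

(i) Let $g(z)=z|z|$ and $f(r)=\int_1^rg(\log z)\,dz$.
Let $g_k$ be $g$ truncated at $\pm k$, and define $f_k$ from $g_k$ in the same way, so that $0\le f_k\le f$.
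As $g_k$ is bounded, we may integrate $\partial_t[\nu f_k(\rho/\nu)]=g_k(u)\,\partial_t\rho$ in space and time.
Inserting $g_k(Qu)$ by means of \eqref{eq:orth}, we get
\[
\int f_k(e^{u_T})\,d\nu+\int_0^T\E\big[v\,(g_k(u)-g_k(Qu))\big]\,dt\le\int f(e^{u_0})\,d\nu.
\]
The integrands are nonnegative, so Fatou's lemma removes the truncation.
Since $g'(z)=2|z|$, we have $v\,(g(u)-g(Qu))\ge\frac12|v|^3$.
Also $0\le f\le2$ on $(0,1]$, and $f(r)=r(\log^2r-2\log r+2)-2$ for $r\ge1$.
Hence $\frac12r\log^2r-2\le f(r)\le r\log^2r+2$ for all $r>0$, and (i) follows.

(ii) By (i), $\partial_t(\pi u)=-\pi(uv+Pv)$ is bounded in $L^1$.
Integrating it in $y$ shows that $Qu$, and hence $v$, is locally absolutely continuous in time, with $\partial_tQu=-Q(v^2+Pv)$.
H\"older's inequality then gives
\[
\norm{\partial_t(\pi v^2)}_{L^1}\le\E\big[|v|^3+2|v|\,\big(|Pv|+Q(v^2)+|QPv|\big)\big]\le3\,\E|v|^3+4\norm{v}^2,
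\]
which is locally integrable in $t$ by (i).

(iii) Let $\sigma=\mu\otimes\nu$ and $G=Qu+1-e^u$.
Then $\int G\,d\sigma=H_t$, and $G\le-v=\partial_t\log\pi$.
On the set $D=\{\sigma\le M\pi_0\}$ we therefore have
\[
\int_0^TG\,dt\le\log\frac{\pi_T}{\pi_0}\le\frac{\pi_T}{\pi_0}\le M\frac{\pi_T}{\sigma}.
\]
Off $D$ we use $G\le1+Qu$, whose norm in $L^2(\sigma)$ is at most $C=1+\sup_t\norm{u_t}<\infty$.
Integrating against $\sigma$ yields
\[
\frac1T\int_0^TH_t\,dt\le\frac MT+C\,\sigma(D^c)^{1/2}.
\]
Let $T\to\infty$ and then $M\to\infty$.
Since $\pi_0>0$ a.e., $\sigma(D^c)\to0$, and (iii) follows because $H_t\ge0$.
\end{proof}

\section{Applications}

Two examples illustrate the hypotheses.

\begin{example}[The usual initial condition]
Let $\pi_0=w\,\mu\otimes\nu$ with $w=e^{-c/\varepsilon}/\int e^{-c/\varepsilon}d\nu$.
Since $c\ge0$, Jensen's inequality gives $\log w\le\varepsilon^{-1}\int c\,d\nu$.
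Now $e^{u_0}=\int w\,d\mu$ and $r\mapsto r(\log r)_+^2$ is convex, so
\[
\E[(u_0)_+^2]\le\E[(\log w)_+^2]\le\varepsilon^{-2}\iint c^2\,d\mu\,d\nu.
\]
The negative part always satisfies $\E[(u_0)_-^2]\le4e^{-2}$.
Thus $u_0\in L^2(\rho_0)$ whenever $c\in L^2(\mu\otimes\nu)$, for instance for the quadratic cost and marginals with finite fourth moments.
\end{example}

\begin{example}[Sharpness of the constant]
Let $d=1$, $\nu=N(0,1)$ and $\pi_t=\mu\otimes N(m_t,1)$, where $m_t=m_0e^{-t}\ne0$.
This solves the flow, with $v=Pv=m_t(y-m_t)$, $H_t=m_t^2/2$ and $I_t=m_t^2$.
Condition \eqref{eq:weak} holds with $\lambda=1$, and the resulting LSI is an equality.
On the other hand, $\Gamma(u)=\frac12(v^2+I_t)$ is unbounded and $\Gamma_2(u)=\frac12(\Gamma(u)+I_t)$.
So the pointwise condition \eqref{eq:curvature} holds only for $\lambda\le\frac12$.
\end{example}

\section{Discussion}

The Sinkhorn flow enforces the constraint $\pi^X=\mu$ through a normalization that depends only on $x$.
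The same constraint makes every score orthogonal to such functions.
This orthogonality is hidden when one works with the generator $L$ on the free marginal, where it reappears as cancellation among cubic terms.
On the joint space it reduces the contraction theorem and the curvature criterion to Lemma \ref{lem:energy}, applied once across trajectories and once along them.

The calculation in Theorem \ref{thm:debruijn} was already short in \cite{ss}, and we have added only its justification.
We have not addressed existence of solutions, or the problem raised in \cite{ss} of expressing the curvature condition in terms of the marginals.
For the latter, it would be enough to verify the scalar inequality \eqref{eq:weak}.

\end{document}
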